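# A SHORT CONSISTENCY PROOF FOR NON-NEGATIVE MATRIX FACTORIZATION WITH FACTORIZABLE FEATURE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regularized algorithm of Oliver and Vasylkevych for approximating a non-negative matrix $V$ by a product $CWH$ of non-negative matrices, where $C$ is given. Their main result asserts that the cost never increases, that the fixed points are the stationary points of the cost, and that the limit of a convergent sequence of iterates is stationary. We derive these assertions from one formula and one chain of inequalities, without auxiliary functions. The first assertion requires a correction: it is false for the regularization threshold as printed, and we prove it for the threshold that fits the original argument. The other two are proved for both thresholds. With the corrected threshold, every accumulation point is stationary, whether or not the iterates converge.

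## 1. Introduction

Given matrices $V$ and $C$ with non-negative entries, non-negative matrix factorization with factorizable feature matrix (FFNMF) asks for non-negative matrices $W$ and $H$ of prescribed size such that

$$V\approx CWH. \tag{1}$$

Ordinary non-negative matrix factorization is the case $C=I$. Oliver and Vasylkevych [6] proposed a scaled gradient method for (1) which can leave the boundary of the admissible region. Their main result is its consistency [6, Theorems 6 and 7].

The method descends from the multiplicative updates of Lee and Seung [4], whose one-factor version had been analyzed earlier in connection with emission tomography [1, 2]. Lee and Seung obtain monotonicity by constructing an auxiliary function which majorizes the cost, and then identifying the update with its minimizer. Lin [5] enlarged the step at small entries with negative partial derivative, and proved that the accumulation points of his variant are stationary. Gillis and Glineur [3] and Takahashi and Hibi [8] instead impose a positive lower bound on all entries, which changes the admissible region.

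The analysis in [6] also uses an auxiliary function. Its construction divides by a scaling vector, so that zero entries need separate attention. Pav [7], for example, gives a concise treatment of general scaling vectors by diagonal dominance, and reaches those with zero entries by approximation. A second complication is that the scaling vector in [6] depends discontinuously on the iterate.

Our aim is a proof in which neither complication arises. The scaling vector jumps only where the partial derivative it multiplies is zero, so the update itself is continuous. A formula which makes this visible also shows non-negativity and identifies the fixed points. For monotonicity, we estimate the cost along the one step actually taken, never dividing by the scaling vector. The symmetrization in this estimate is due to Lee and Seung [4] and also appears in [6, (21)]. The argument for accumulation points is the classical one of Zangwill [9], used for factorization problems in [8]. Both are written out below, and no cited result is needed in the proofs.

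Section 2 recalls the algorithm and states a necessary correction to it. Section 3 treats the update of a single factor, and Section 4 deduces consistency. Section 5 shows that monotonicity fails without the correction. We end with a brief comparison of the proofs.

## 2. The algorithm for weighted FFNMF

We write $\mathrm{Mat}^+_{m,n}$ for the set of non-negative $m\times n$ matrices and $\odot$ for the element-wise product, which binds less tightly than the matrix product. Quotients, square roots, and inequalities are also element-wise. The symbol $\mathbb 1$ stands for an array of ones, $\Sigma(A)$ for the sum of the entries of $A$, and $\|\cdot\|$ for the Frobenius norm.

Fix $M,V\in\mathrm{Mat}^+_{m,n}$, $C\in\mathrm{Mat}^+_{m,l}$, and $\varepsilon>0$. No assumption is made on ranks or zero entries. The cost is

$$F(W,H)=\tfrac12\,\|\sqrt M\odot(V-CWH)\|^2 \tag{2}$$

on the admissible region $\mathrm{Mat}^+_{l,k}\times\mathrm{Mat}^+_{k,n}$.

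Let $X$ stand for either $W$ or $H$. With the other factor held fixed, $F$ is quadratic in $X$, with gradient $\nabla_XF=Q_XX-B_X$, where

$$Q_WZ=C^T(M\odot CZH)H^T,\qquad B_W=C^T(M\odot V)H^T, \tag{3a}$$

$$Q_HZ=W^TC^T(M\odot CWZ),\qquad B_H=W^TC^T(M\odot V). \tag{3b}$$

The linear operator $Q_X$ is a Hessian, hence symmetric. By (3), its coefficients and the entries of $B_X$ are non-negative and continuous in $(W,H)$. As in [6], an admissible pair is called a *stationary point* of $F$ if

$$\nabla_XF\ge0\quad\text{and}\quad X\odot\nabla_XF=0\qquad\text{for } X=W,H. \tag{4}$$

Given a threshold $\delta_X>0$, set

$$[X_\varepsilon]_{ij}=\begin{cases}\max\{X_{ij},\delta_X\}&\text{if }[\nabla_XF]_{ij}<0,\\ X_{ij}&\text{otherwise.}\end{cases} \tag{5}$$

The update of [6, (10)], in its additive form [6, (11)–(13)], is

$$X^{\mathrm{new}}=X-X_\varepsilon\odot\frac{\nabla_XF}{Q_XX+\varepsilon\mathbb 1}. \tag{6}$$

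One iteration, denoted by $T$, applies (6) to one factor and then, using its new value, to the other. Either order may be chosen.

The threshold printed in [6, (9)–(10)] is

$$\delta_X=\frac{\varepsilon}{1+\Sigma(Q_XX)}. \tag{7a}$$

The *corrected threshold* sums the coefficients of $Q_X$ instead:

$$\delta_X=\frac{\varepsilon}{1+\Sigma(Q_X\mathbb 1)}. \tag{7b}$$

Both are positive and continuous in $(W,H)$. The reason for the correction is that the monotonicity proof in [6], like ours, uses the inequality

$$Q_XX_\varepsilon\le Q_XX+\varepsilon\mathbb 1. \tag{8}$$

This can fail under (7a). It always holds under (7b), because $X_\varepsilon\le X+\delta_X\mathbb 1$ and $\delta_XQ_X\mathbb 1\le\varepsilon\mathbb 1$.

## 3. One non-negative least-squares step

Hold one factor fixed and list the entries of the other as a vector $x\ge0$. Write $f$, $Q$, $b$, $\delta$, $u$ for $F$, $Q_X$, $B_X$, $\delta_X$, $X_\varepsilon$, and put

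$$g=Qx-b,\qquad p=Qx+\varepsilon\mathbb 1>0,\qquad r=g/p.$$

Then $g=\nabla f(x)$, and (6) reads $x^{\mathrm{new}}=x-u\odot r$.

**Proposition 1.** *The vector $x^{\mathrm{new}}$ is non-negative and depends continuously on $(x,Q,b,\delta)$. It equals $x$ if and only if $g\ge0$ and $x\odot g=0$.*

*Proof.* Since $r_i$ has the sign of $g_i$, definition (5) gives

$$x_i^{\mathrm{new}}=x_i-x_i\max\{r_i,0\}+\max\{x_i,\delta\}\max\{-r_i,0\}. \tag{9}$$

This expression is continuous. It is non-negative because $g_i<p_i$, that is, $r_i<1$. As $\delta>0$, it equals $x_i$ exactly when $r_i\ge0$ and $x_ir_i=0$. □

**Proposition 2.** *If $Qu\le p$, then $f(x^{\mathrm{new}})<f(x)$ unless $x^{\mathrm{new}}=x$.*

*Proof.* Let $s=u\odot r$. The weights $Q_{ij}u_iu_j$ are non-negative and symmetric, and $r_ir_j\le\frac12(r_i^2+r_j^2)$. Hence

$$s^TQs=\sum_{i,j}Q_{ij}u_iu_j\,r_ir_j\le\sum_{i,j}Q_{ij}u_iu_j\,r_i^2\le\sum_ip_iu_ir_i^2=g^Ts. \tag{10}$$

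Therefore $f(x)-f(x-s)=g^Ts-\frac12s^TQs\ge\frac12\sum_ip_iu_ir_i^2$, which is positive unless $s=0$. □

## 4. Consistency of the updates

By Proposition 1, the update of either factor is a continuous map of the admissible region into itself, for either threshold. So is their composition $T$. The following two theorems correspond to Theorems 6 and 7 of [6].

**Theorem 3.** *For either threshold, the fixed points of $T$ are exactly the stationary points of $F$, and no update satisfying (8) increases $F$. For threshold (7b), no update increases $F$, and $F(Tz)<F(z)$ at every non-stationary point $z=(W,H)$.*

*Proof.* The two updates change different factors, so $Tz=z$ if and only if each of them fixes $z$. By Proposition 1, this is condition (4). The remaining claims follow from Proposition 2, whose hypothesis is (8) and always holds under (7b). □

**Theorem 4.** *Let $z^0$ be admissible and $z^{t+1}=Tz^t$. For either threshold, if the sequence converges, then its limit is a stationary point of $F$. For threshold (7b), every accumulation point of the sequence is stationary.*

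*Proof.* If $z^t\to z$, then $Tz=\lim z^{t+1}=z$ by continuity, and Theorem 3 applies.

Under (7b), the values $F(z^t)\ge0$ are non-increasing and so converge. If $z^{t_j}\to z$ along a subsequence, then

$$F(Tz)=\lim_{j\to\infty}F(z^{t_j+1})=\lim_{j\to\infty}F(z^{t_j})=F(z),$$

and $z$ is stationary by Theorem 3. □

## 5. Failure of monotonicity for the printed threshold

The consistency proof is now complete. We add an example showing that the monotonicity claim of [6, Theorem 6], read literally, is false.

**Proposition 5.** *For threshold (7a), every $\varepsilon>0$, and either order of the updates, there is a problem with $1\times1$ matrices for which a full iteration increases $F$.*

*Proof.* Take $C=M=1$ and $V=v=\sqrt\varepsilon/4$. Start at $(W,H)=(0,2)$, where $F=v^2/2$. Here $Q_WW=0$, $\nabla_WF=-2v$, and $W_\varepsilon=\varepsilon$. Thus $W^{\mathrm{new}}=2v$, and the cost rises to $9v^2/2$.

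At the new point, $Q_HH=8v^2$ and $\nabla_HF=6v^2>0$, so

$$H^{\mathrm{new}}=2-2\cdot\frac{6v^2}{8v^2+16v^2}=\frac32.$$

The iteration ends with $F=2v^2>v^2/2$. If $H$ is updated first, it does not move, since $\nabla_HF(0,2)=0$. The iteration then ends with $F=9v^2/2$. □

Since $T$ is continuous, the increase persists for nearby strictly positive starting points.

The example contradicts the claim in [6] that the last term of equation (22) there is non-negative, a claim which rests on (8). The cause appears to be a clash of notation. In [6, (22)], the letter $A$ denotes the Hessian $Q$, whereas the threshold $\varepsilon/(\Sigma(A)+1)$ is defined with $A=Qx$. Reading $A$ as the Hessian in the threshold as well gives exactly (7b).

## 6. Discussion

The argument in [6] introduces auxiliary functions, proves a semi-definiteness criterion for them, verifies it for a diagonal operator, and inverts that operator to recover the update (Definition 1, Lemma 2, and Propositions 3–5 there). The estimate (10) replaces this construction. It remains valid when $X_\varepsilon$ has zero entries, where the diagonal operator is undefined. Formula (9) supplies everything else, including the continuity needed to pass to the limit, which is left implicit in [6].

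The proof of Proposition 2 works for any $u\ge0$ and $p>0$ with $Qu\le p$. Taking $u=x$ therefore gives monotonicity of the simplified update [6, (32)] without non-degeneracy conditions. Taking in addition $\varepsilon=0$ gives monotonicity of [6, (33)] whenever its denominators are positive.

As in [6], we do not claim that the iterates converge or that a stationary point is a local minimizer.
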